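\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\target}{\mathcal{T}}
\newcommand{\anom}{\mathcal{A}}
\newcommand{\FA}{\widehat{A}}
\newcommand{\FR}{\widehat{R}}

\title{Short Hardness Proofs for Attacks against Random-Walk-based Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-Walk-based Anomaly Detection (RWAD) flags the nodes of a graph that a random walk seldom visits. Lai et al.\ proved that it is NP-hard, on both directed and undirected graphs, to decide whether a limited number of edge changes can hide given target nodes from RWAD. We give a simpler proof. Both cases follow from the incidence graph of an exact cover instance, with three auxiliary nodes in the directed case and none in the undirected case. The budget and the ranking condition together force every element to have exactly one edge, so no padding is needed. The same instances work for every restart rate strictly between $0$ and $1$.
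\end{abstract}

\begin{IEEEkeywords}
Anomaly detection; PageRank; Poisoning attack; NP-hardness; Exact cover.
\end{IEEEkeywords}

\section{Introduction}

A standard way to find outliers in a graph is to compute a random-walk score such as PageRank~\cite{page} and to report the nodes that score lowest~\cite{moonesinghe}. An attacker who can edit a few edges may try to push other nodes to the bottom of this ranking, so that chosen targets go unreported. Lai et al.~\cite{lai} formalized this task as the problem \textbf{PA-RWAD}. Their main theoretical result is that it is NP-hard on directed graphs~\cite[Theorem~1]{lai} and on undirected graphs~\cite[Theorem~2]{lai}.

Their two proofs, the only earlier ones we know of, rely on padding. The directed reduction, from 3-Set Cover, uses six families of auxiliary nodes to give all elements the same initial score, to supply reference nodes, and to select sets. A lemma then evaluates and compares six score formulas. The undirected reduction, from Clique, sets the restart rate to zero so that scores are proportional to degrees, and it equalizes the degrees with pendant nodes.

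We observe that the initial scores need not be equalized. Take the graph that joins each set to its elements. The budget bounds the total number of edges from one side, and the ranking condition bounds the number at each element from the other. The two bounds meet when every element has exactly one edge. A successful attack therefore leaves a union of stars, where scores are easy to compare.

This gives the following contributions:
\begin{itemize}
\item For directed graphs, a reduction with three auxiliary nodes, whose only arithmetic is $\frac13<\frac12<\frac13+\frac13$.
\item For undirected graphs, a reduction from the same problem with no auxiliary nodes. It uses only that isolated nodes score lowest and that the center of a star scores at least as high as its leaves.
\item Hardness for each fixed restart rate $\alpha\in(0,1)$. In~\cite{lai}, the rate varies with the instance in the directed case and is zero in the undirected case.
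\end{itemize}

\textbf{Road Map}: Earlier work (\ref{sec:related}) $\Rightarrow$ The score (\ref{sec:model}) $\Rightarrow$ The attack problem (\ref{sec:problem}) $\Rightarrow$ Hardness proofs (\ref{sec:complexity}) $\Rightarrow$ Conclusion (\ref{sec:conclusion}).

\section{Related Works}
\label{sec:related}

\subsection{Evading rankings on graphs}
The closest work is~\cite{lai}. We take from it the problem, the two hardness statements, and the idea of letting each 3-set pass score to its elements along directed edges. Waniek et al.~\cite{evasion} had earlier studied a problem of the same form for degree, closeness and betweenness centrality, using reductions from Clique and 3-Set Cover. Exact cover was used for hiding in multilayer networks in~\cite{multilayer}. Incidence graphs and tight budgets are standard in this literature. Our contribution is to arrange them so that the padding disappears.

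\subsection{Optimizing PageRank}
Olsen~\cite{olsen} showed that it is NP-hard to maximize the minimum PageRank of a set of nodes with a given number of new links. Cs\'aji et al.~\cite{csaji} optimize the PageRank of one node over a set of optional edges in polynomial time, and prove hardness when some edges exclude each other. Gupta et al.~\cite{gupta} prove that matching prescribed scores by edge additions is NP-complete. A hardness proof of Grossi et al.~\cite{grossi} uses, as we do, the low PageRank of nodes without incoming edges. These problems concern the values of scores, whereas \textbf{PA-RWAD} concerns positions in the ranking. We use none of these results.

\section{Random-Walk-based Anomaly Detection}
\label{sec:model}

Let $G=(V,E)$ have $n$ nodes, and let $d(w)$ be the out-degree of $w$. An undirected edge can be traversed in both directions. For a restart rate $\alpha\in(0,1)$, the \emph{score} $s$ is defined by
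\begin{equation}
\label{eq:score}
s(v)=\frac{\alpha}{n}+(1-\alpha)\sum_{w:\,(w,v)\in E}\frac{s(w)}{d(w)},
\end{equation}
and the \emph{anomaly score} is $\anom(G,v)=1-s(v)$. This is the function used in the hardness proofs of~\cite{lai}. As there, a node without outgoing edges passes nothing on.

In matrix form, \eqref{eq:score} reads $s=\frac{\alpha}{n}\mathbf{1}+(1-\alpha)Ps$, where $P$ is nonnegative with column sums at most $1$. Its unique solution $\frac{\alpha}{n}\sum_{j\ge0}(1-\alpha)^jP^j\mathbf{1}$ is positive. Hence \eqref{eq:score} gives
\begin{equation}
\label{eq:min}
s(v)\ge\frac{\alpha}{n},\ \text{with equality iff no edge enters } v.
\end{equation}

\section{Problem Statements}
\label{sec:problem}

\begin{definition}[\textbf{PA-RWAD}~\cite{lai}]
The input consists of a graph $G=(V,E)$, targets $\target\subseteq V$, the anomaly score function $\anom$, a threshold $\Theta\in\mathbb{N}$, a budget $K\in\mathbb{N}$, a set $\FA$ of addable non-edges, and a set $\FR\subseteq E$ of removable edges. An \emph{attack} adds edges of $\FA$ and removes edges of $\FR$, at most $K$ in total, producing a graph $G^*$. It \emph{succeeds} if at least $\Theta$ nodes $v$ satisfy $\anom(G^*,v)>\anom(G^*,t)$ for all $t\in\target$. The question is whether some attack succeeds.
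\end{definition}

From now on, scores and degrees refer to $G^*$. Call $v$ a \emph{decoy} if $s(v)<s(t)$ for every target $t$. An attack succeeds exactly when it leaves at least $\Theta$ decoys. No target is a decoy.

\section{Complexity Analysis}
\label{sec:complexity}

Table~\ref{tab:compare} compares the reductions below with the original ones.

\begin{table}[!h]
\caption{Reductions to \textbf{PA-RWAD}.}
\label{tab:compare}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|l|c|c|c|}
\hline
 & From & Auxiliary nodes & Restart rate\\ \hline
Directed, \cite{lai} & 3-Set Cover & six families & $1/\#\text{sets}$\\
Directed, Thm.~\ref{thm:directed} & X3C & three nodes & any in $(0,1)$\\ \hline
Undirected, \cite{lai} & Clique & target, padding & $0$\\
Undirected, Thm.~\ref{thm:undirected} & X3C & none & any in $(0,1)$\\ \hline
\end{tabular}
\end{table}

Both theorems use one outside fact, the NP-completeness of \emph{Exact Cover by 3-Sets} (X3C)~\cite[Problem SP2]{gj}. Given a set $U$ of $3k$ elements and a family $Q$ of $m$ three-element subsets of $U$, X3C asks whether some $k$ members of $Q$ partition $U$. We assume $m>k\ge1$, since the other instances are trivial. Let
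\[
I=\{(S,u): S\in Q,\ u\in S\}
\]
be the set of the $3m$ incidence edges. Both constructions clearly take polynomial time.

\begin{theorem}
\label{thm:directed}
For every $\alpha\in(0,1)$, \textbf{PA-RWAD} on directed graphs is NP-hard.
\end{theorem}

\begin{proof}
Take three new nodes $r,t,t'$ and set
\begin{itemize}
\item $V=Q\cup U\cup\{r,t,t'\}$ and $E=I\cup\{(r,t),(r,t')\}$,
\item $\target=\{t\}$ and $\Theta=n-2$,
\item $\FA=\emptyset$, $\FR=I$ and $K=3m-3k$.
\end{itemize}
An attack is thus a choice of at least $3k$ edges of $I$ to keep.

No edge enters $Q\cup\{r\}$, so these nodes have score $\alpha/n$. Every edge starts at one of them, so \eqref{eq:score} becomes
\begin{equation}
\label{eq:inflow}
s(v)=\frac{\alpha}{n}\bigl(1+(1-\alpha)f(v)\bigr),\quad f(v)=\sum_{w\to v}\frac{1}{d(w)}.
\end{equation}
Since $f(t)=\frac12$, the decoys are the nodes with $f<\frac12$. These always include $Q\cup\{r\}$ and never include $t$ or $t'$. So the attack succeeds if and only if $f(u)<\frac12$ for all $u\in U$.

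If an exact cover exists, keep just the $3k$ edges leaving its sets. Then $f(u)=\frac13$ for all $u\in U$, and the attack succeeds.

Conversely, suppose an attack succeeds. A kept edge $(S,u)$ contributes $\frac13$ to $f(u)$ if $S$ keeps all three of its edges, and at least $\frac12$ otherwise. Hence each set keeps all of its edges or none, and no element receives two edges. The sets that keep their edges are therefore pairwise disjoint. At least $3k$ edges of $I$ are kept, so these sets form an exact cover.
\end{proof}

\begin{theorem}
\label{thm:undirected}
For every $\alpha\in(0,1)$, \textbf{PA-RWAD} on undirected graphs is NP-hard.
\end{theorem}

\begin{proof}
Regard the edges of $I$ as undirected and set
\begin{itemize}
\item $V=Q\cup U$ and $E=\emptyset$,
\item $\target=U$ and $\Theta=m-k$,
\item $\FA=I$, $\FR=\emptyset$ and $K=3k$.
\end{itemize}

If an exact cover exists, add the $3k$ edges at its sets. The other $m-k$ sets are isolated and no target is, so by \eqref{eq:min} those sets are decoys.

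Conversely, suppose an attack succeeds. There is at least one decoy, so by \eqref{eq:min} no target is isolated. Each of the at most $3k$ added edges meets just one of the $3k$ targets, so every target has exactly one neighbor. If a set $S$ has a neighbor $u$, then \eqref{eq:score} therefore gives
\[
s(u)\le\frac{\alpha}{n}+(1-\alpha)s(S),\qquad
s(S)\ge\frac{\alpha}{n}+(1-\alpha)s(u).
\]
Subtracting yields $(2-\alpha)\bigl(s(S)-s(u)\bigr)\ge0$, so $S$ is not a decoy. Thus every decoy is an isolated set, and at most $k$ sets have a neighbor. These sets cover all $3k$ elements, so they form an exact cover.
\end{proof}

\subsection*{Remarks on other attack settings}
The proof of both theorems is now complete. Although the statements in~\cite{lai} do not restrict the attacker, the instances built there use only additions in the directed case, and only removals, one target and $\alpha=0$ in the undirected case. These special settings need no degree padding either.

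\emph{Directed, additions only.}
Take the nodes $Q\cup U$, a new node $S'$ with an edge $(S,S')$ for each $S\in Q$, and a new node $r$ with edges to three new nodes $t,t',t''$. Set $\target=\{t\}$, $\FA=I$, $\FR=\emptyset$, $K=3k$ and $\Theta=(m+1)+3k+k$. By \eqref{eq:inflow}, the decoys are the nodes with $f<\frac13$. They include the $m+1$ nodes of $Q\cup\{r\}$ and exclude $t,t',t''$. They include $S'$ exactly when all three edges of $I$ at $S$ are added, which the budget allows for at most $k$ sets. So an attack succeeds exactly when it adds all edges of $k$ sets and every element remains a decoy. Each added edge then contributes $\frac14$ to $f$, so the last condition says that the $k$ sets are disjoint.

\emph{Undirected, removals only, one target, $\alpha=0$.}
Here $s$ is the stationary distribution of the walk, which on a connected graph is proportional to the degree. As in~\cite{lai}, we start from the NP-complete question of whether a graph $(V',E')$ has a $k$-clique~\cite[Problem GT19]{gj}. We may assume $2\le k<|V'|$ and $|E'|\ge\binom k2$. Add a triangle on new nodes $r,t,t'$ and join $r$ to all of $V'$. Set $\target=\{t\}$, $\FA=\emptyset$, $\FR=E'$, $K=|E'|-\binom k2$ and $\Theta=|V'|-k$. The graph stays connected and $d(t)=2$, so the decoys are the nodes of $V'$ left with no edge of $E'$. An attack keeps at least $\binom k2$ edges of $E'$. It succeeds exactly when they touch at most $k$ nodes, that is, when they form a $k$-clique.

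\section{Conclusion}
\label{sec:conclusion}
Both hardness theorems of Lai et al.\ follow from one incidence graph. In the directed case, the budget keeps at least $3k$ edges and the ranking allows at most one per element. In the undirected case, the budget allows at most $3k$ edges and the ranking demands at least one per element. In both cases the successful attacks correspond exactly to the exact covers, for every restart rate in $(0,1)$.

\end{document}
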